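# Limits on the convergence of adaptive importance sampling for Markov chains when only total scores are observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning rules that take trial importance functions from an exact linear model with $p\ge3$ parameters and observe only the total weighted score of each history. Suppose that the importance function varies by a bounded factor and that the zero-variance chain has mean lifetime at most $m$, where $m\ge6$. We show that the worst-case number of histories needed per digit of accuracy is asymptotically of order $p\min\{m,\sqrt{pm}\}$, up to logarithmic factors. The lower bound comes from an example on an uncountable state space, for which no such rule converges faster than exponentially. The upper bound is attained by a rule that uses squared residuals as well as average scores.

*Keywords:* Adaptive Monte Carlo; Fisher information; minimax lower bound; particle transport; zero-variance chain

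*AMS Subject Classification:* Primary 65C05; Secondary 62L05

## 1. Introduction

This paper asks how quickly a zero-variance importance sampler for a Markov chain can be learned from its own output. The usual procedure simulates from an approximation to the zero-variance chain, fits a model to the average scores, and repeats. Booth (1985) observed that the error can fall exponentially. This was proved by Kollman *et al.* (1999) for finite state spaces, and by Baggerly, Cox and Picard (2000) for general state spaces with a linear model. Kong and Spanier (2011) treated further transport estimators, and Meester (2018) treated discounted rewards.

These theorems give an exponential rate for particular algorithms. They leave open whether another algorithm could be superexponential, and how the best exponent depends on the problem. Baggerly *et al.* fix the design and the number of replications, and use only the latest averages. We remove these three restrictions. We keep two features of their least squares algorithm: trial functions are truncated members of the model, and the data are total weighted scores.

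Let $p\ge3$ be the number of parameters, let $m\ge6$ bound the mean lifetime of the zero-variance chain, and put
$$\Phi(p,m)=p\min\{m,\sqrt{pm}\}.$$
We construct problems for which no rule has error asymptotically smaller than $\exp(-Cn/\Phi)$ after $n$ histories. We also give a rule that attains this exponent, up to logarithmic factors, on every problem whose importance function varies by a bounded factor. For $m\ge p$, the cost per digit is therefore about $p^{3/2}m^{1/2}$ histories. By comparison, a least squares step can need order $pm$ histories to reduce the mean squared error at all. The gain comes from squared residuals, which Baggerly *et al.* use as a convergence diagnostic.

The closest lower bound known to us is that of Ding *et al.* (2019). They show that a scalar state observed through multiplicative noise cannot be controlled at an arbitrarily large exponential rate, and that nonlinear controls can beat linear ones. Their problem has no dimension or lifetime parameter. Our information argument combines the computation behind the van Trees inequality (Gill and Levit (1995)) with Hardy's inequality. Tuning a sampler by minimizing its variance is an old idea (see Rubinstein (1981)). To do so from scores alone, we use the one-point gradient estimate for quadratics in the form given by Shamir (2013), who also showed that derivative-free optimization has a cost quadratic in the dimension.

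Section 2 defines learning rules, and Section 3 gives the assumptions and their first consequences. Section 4 states both theorems and proves the upper bound. Section 5 contains the example that proves the lower bound, and Section 6 discusses the scope of the results.

## 2. Notations and definitions

### 2.1. Basic definitions

Let $\langle X_t\rangle$ be a Markov chain on $E\cup\{\Delta\}$ with kernel $P$, called the *analog* kernel. The chain reaches the cemetery $\Delta$ at an almost surely finite time $\tau$. Functions on $E$ are set to zero at $\Delta$. For a bounded score function $s\ge0$, the *importance function* is
$$\mu(x)=\mathrm E_{x,P}\sum_{t=1}^{\tau}s(X_{t-1},X_t).$$

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $|v|_A=(v^TAv)^{1/2}$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line.

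### 2.2. Importance sampling

A *model* is a family $\mu_\beta=B_0+\beta^TB$, $\beta\in\mathbb R^p$. Here $B_0$ and $B=(B_1,\dots,B_p)^T$ are bounded and measurable, and $B_1,\dots,B_p$ are linearly independent. The *trial function* for $\beta$ is $\nu_\beta=\max\{1,\mu_\beta\}$ on $E$. Its approximate zero-variance kernel is
$$Q_\beta(x,dy)=P(x,dy)\frac{s(x,y)+\nu_\beta(y)}{\zeta_\beta(x)},$$
where $\zeta_\beta(x)$ is the normalizing constant. A history started at $x$ has weights, total weighted score and *residual*
$$L_t=\prod_{j=1}^t\frac{\zeta_\beta(X_{j-1})}{s(X_{j-1},X_j)+\nu_\beta(X_j)},\qquad Y=\sum_{t=1}^\tau s(X_{t-1},X_t)L_t,\qquad R=Y-\nu_\beta(x).$$
An analog history uses $P$ and unit weights.

### 2.3. Learning rules

A *learning rule* knows the model and the constants $m,\kappa$ introduced below. Before each history it chooses a starting state and either a kernel $Q_\beta$ or the analog kernel. The choice may be any measurable function of the earlier scores and an independent random seed. The rule is then told $Y$. After $n$ histories it reports $\hat\mu_n=\mu_{\hat\beta_n}$.

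The truncated least squares algorithm of Baggerly *et al.* (2000, Section 5), with truncation level 1, is such a rule for any design and any number of replications.

Some limit on access to $P$ is needed for a lower bound. Since $I-P$ is injective on bounded functions, exact one-step integrals at $p$ suitable states would determine the coefficients of $\mu$ by linear algebra.

## 3. Statement of assumptions

### 3.1. Process assumptions

Fix integers $p\ge3$ and $m\ge6$, and a number $\kappa\ge1$.

**Assumption 3.1.** $2\le\mu(x)\le2\kappa$ *for all* $x\in E$.

**Assumption 3.2.** $\mu=\mu_\theta$ *for some unknown* $\theta\in\mathbb R^p$.

Thus $Q_\theta$ is the zero-variance kernel. Throughout, $e=\beta-\theta$.

**Assumption 3.3.** $\mathrm E_{x,Q_\theta}\tau\le m$ *for all* $x\in E$.

For a given model, let $\mathcal P(m,\kappa)$ be the class of pairs $(P,s)$ satisfying these assumptions. Every problem of Baggerly *et al.* (2000) with bounded basis functions belongs to such a class after rescaling, by their Proposition 3.1 and Lemma 4.2. Markov's inequality and the Markov property give
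$$\mathrm P_{x,Q_\theta}[\tau>2mj]\le2^{-j},\qquad j\ge1.\tag{1}$$

**Lemma 3.1.** *Under every $Q_\beta$, histories terminate almost surely and $\mathrm E_{x,Q_\beta}Y=\mu(x)$.*

*Proof.* The ratio $\nu_\beta/\mu$ is bounded above and away from zero, so $Q_\beta$ is at least a positive multiple of $Q_\theta$. The probability of death within $2m$ steps is therefore bounded below. The only transitions of $P$ omitted by $Q_\beta$ are deaths with zero score, so each term of $Y$ has its analog expectation. ∎

### 3.2. Design and linearization

The theorem of Kiefer and Wolfowitz (1960) says that a compact spanning subset of $\mathbb R^p$ carries a probability measure whose second moment matrix $M$ satisfies $b^TM^{-1}b\le p$ throughout the subset. At most $p(p+1)/2+1$ atoms are needed.

Apply this to the closure of $B(E)$, move the atoms slightly into $B(E)$, and change coordinates linearly. We obtain a design $D\subset E$ of at most $p^2$ states and a probability $\pi$ on $D$ such that
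$$\sum_{x\in D}\pi_xB(x)B(x)^T=I,\qquad \sup_{x\in E}|B(x)|^2\le2p.\tag{2}$$
These coordinates are used until the end of Section 4.

Let $L_t^*$ be the weights for $\beta=\theta$. Under $Q_\theta$ with $X_0=x$, define
$$\xi_x=\sum_{t=0}^{\tau-1}L_t^*(PB-B)(X_t),\qquad \Sigma_x=\mathrm E\,\xi_x\xi_x^T.$$

**Lemma 3.2.** *Let $k\ge2$.*

(i) $\||\xi_x|\|_k\le C_0\kappa k\sqrt{mp}$, *where $C_0\ge1$.*

(ii) *For small $|e|$, the residual of a $Q_\beta$-history from $x$ satisfies*
$$\mathrm ER=-e^TB(x),\qquad \|R\|_k=\|e^T\xi_x\|_k+O(|e|^2),\qquad \mathrm ER^2=e^T\Sigma_xe+O(|e|^3).$$
*The meaning of "small" and the implied constants depend only on $k,p,m,\kappa$.*

*Proof.* The sequence $L_t^*\mu(X_t)$ is non-increasing, so $L_t^*\le\kappa$ for $t<\tau$. Also
$$\xi_x+B(x)=\sum_{t=1}^\tau\{L_{t-1}^*PB(X_{t-1})-L_t^*B(X_t)\}.$$
The summands are martingale differences of length at most $d=2\kappa\sqrt{2p}$. Such a martingale exceeds $u$ in length within $n$ steps with probability at most $2\exp\{-u^2/(2nd^2)\}$ (Pinelis (1994), Theorem 3.5). With (1), this gives
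$$\mathrm P[|\xi_x+B(x)|>2jd\sqrt m]\le2^{-j}+2\exp(-j),$$
and (i) follows.

For small $|e|$ there is no truncation, and Lemma 3.1 gives the formula for $\mathrm ER$. Summing the identities
$$s(X_t,X_{t+1})L_{t+1}=L_t\zeta_\beta(X_t)-L_{t+1}\nu_\beta(X_{t+1})$$
yields
$$R=\sum_{t<\tau}L_t(\zeta_\beta-\nu_\beta)(X_t)=\sum_{t<\tau}L_t\,e^T(PB-B)(X_t).$$
Each factor of $L_t/L_t^*$ is $\exp O(|e|)$. The law of a history under $Q_\beta$ has density $L_\tau^*/L_\tau$ with respect to its law under $Q_\theta$. Hence $\|R\|_k$ is the $L^k(Q_\theta)$ norm of $R(L_\tau^*/L_\tau)^{1/k}$. This variable differs from $e^T\xi_x$ by at most $O(|e|^2)\tau^2\exp\{O(|e|)\tau\}$, which has $L^k$ norm $O(|e|^2)$ by (1). The last assertion follows by taking $k=2$ and squaring. ∎

## 4. Main theorems

**Theorem 4.1.** *For all $p\ge3$ and $m\ge6$, there are a $p$-parameter model on an uncountable state space and a probability distribution on $\mathcal P(m,2)$ with the following property. If the problem is drawn from this distribution, then every learning rule satisfies, with probability 1,*
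$$\liminf_{n\to\infty}\frac1n\log\|\hat\mu_n-\mu\|\ge-\frac{C}{\Phi(p,m)}.$$
*These problems share one score function, have $\tau\le m$, and satisfy Assumptions 3.1–3.4 of Baggerly et al. (2000).*

**Theorem 4.2.** *For all $p\ge3$, $m\ge6$, $\kappa\ge1$ and every $p$-parameter model, there is a learning rule such that for every problem in $\mathcal P(m,\kappa)$, with probability 1,*
$$\limsup_{n\to\infty}\frac1n\log\|\hat\mu_n-\mu\|\le-\frac{c}{\kappa^2\,\Phi(p,m)\log^5(\kappa pm)}.$$
*The rule starts all its histories in a fixed design of at most $p^2$ states.*

The rule in Theorem 4.2 uses two kinds of information. By Lemma 3.2, average residuals estimate $e$, while squared residuals at randomly perturbed parameters estimate $\Sigma_xe$. The second estimate is useful in the directions that contribute most to the variance. A regularized Newton step combines the two.

### 4.1. Technical results

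For an even integer $q\ge4$, put
$$H=C_0\kappa q\sqrt m,\qquad \lambda=H\min\{H,\sqrt p\},\qquad T=H/\sqrt\lambda,$$
$$r=\lceil C_1q^3p\lambda\rceil,\qquad K=\lceil(pH)^{C_2}\rceil\ge100,\qquad\gamma=1/(12p).$$
The constants $C_1$ and $C_2\ge2$ are fixed in the proofs below. We then take $q$ to be the least even integer $q\ge4$ with
$$2^q\ge(pH)^{C_3},\tag{3}$$
where $C_3$ is sufficiently large. Thus $q\le C\log(\kappa pm)$, while $2^{-q}$ absorbs the fixed powers of $p,q,H,\lambda,r,K$ that occur below.

Lemma 3.2 gives $\||\xi_x|\|_q\le H\sqrt p$. In this section, "small" and $O(\cdot)$ depend only on $p,m,\kappa$.

**Lemma 4.1.** *Suppose $e\ne0$ is small. From at most $K$ histories one can compute a vector $\hat e$ and positive semidefinite matrices $\hat\Sigma_x$, $x\in D$, such that $\mathrm E|\hat e|^2\le4|e|^2$ and, with probability at least $0.9$,*
$$|\hat e-e|\le|e|/2,\qquad \max_{x\in D}|\hat\Sigma_x-\Sigma_x|_{\rm op}\le\gamma.\tag{4}$$

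*Proof.* Put $h=pH$. Let $\hat e$ be the average of $n_0$ independent copies of $-RB(x)$, with $x\sim\pi$ and kernel $Q_\beta$. By (2) and Lemma 3.2,
$$\mathrm E\hat e=e,\qquad \mathrm E|\hat e-e|^2\le8h^2|e|^2/n_0.$$
So $|\hat e-e|\le13hn_0^{-1/2}|e|$ with probability at least $0.95$. Take $n_0\ge(26h)^2$ and work on this event.

Let $v$ range over the sums of two, possibly equal, coordinate vectors. For each $v$ and each $x\in D$, average $R^2/|\hat e|^2$ over $n_0$ histories from $x$ with parameter $\beta-\hat e+|\hat e|v$. The conditional mean is within $Ch^3n_0^{-1/2}+O(|e|)$ of $v^T\Sigma_xv$, and the conditional variance is at most $Ch^4/n_0$.

There are at most $p^4$ averages. By Chebyshev's inequality, with probability at least $0.95$ they are all within $Ch^4n_0^{-1/2}+O(|e|)$ of their targets. Recover the matrix entries by polarization. Then project onto the positive semidefinite cone, which does not increase the Frobenius error. Taking $n_0$ to be a sufficiently large fixed power of $h$ gives (4) and determines $C_2$. ∎

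We next use the $\hat\Sigma_x$ to define a matrix $A$.

* If $\sqrt p\ge H$, put $A=\lambda I$.
* If $\sqrt p<H$, put $A=\lambda I+\sum_x\pi'_x\hat\Sigma_x$, where the probability $\pi'$ on $D$ maximizes $\det A$.

In the second case, differentiating $\log\det A$ towards the point mass at $x$ gives
$$\operatorname{tr}(A^{-1}\hat\Sigma_x)\le\sum_y\pi'_y\operatorname{tr}(A^{-1}\hat\Sigma_y)\le p.$$
In the first case, $\operatorname{tr}(A^{-1}\Sigma_x)\le H^2p/\lambda=p$. Thus, on the event (4), in both cases
$$\operatorname{tr}(A^{-1}\Sigma_x)\le2p,\qquad \||\xi_x|_{A^{-1}}\|_q\le T\sqrt p\qquad(x\in D).\tag{5}$$

For the next two lemmas, condition on an outcome satisfying (4). Define a norm, used only in the analysis, by
$$N(v)=\max\Big\{|v|_A,\ \max_{x\in D}\|v^T\xi_x\|_2,\ T^{-1}\max_{x\in D}\|v^T\xi_x\|_q\Big\}.$$
Since $I\preceq A\preceq2pH^2I$, it follows from (5) that
$$|v|\le N(v)\le\sqrt{2p}\,|v|_A\le2pH|v|.\tag{6}$$

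**Lemma 4.2.** *If a random vector $w$ satisfies $\|v^Tw\|_q\le ap^{-1/2}|v|_{A^{-1}}$ for all $v$, then $\|N(w)\|_q\le3a$.*

*Proof.* Minkowski's inequality in $L^{q/2}$, applied to the squared coordinates of $A^{1/2}w$, gives $\||w|_A\|_q\le a$. Applied to those of $\Sigma_x^{1/2}w$, together with (5), it gives $\|(w^T\Sigma_xw)^{1/2}\|_q\le\sqrt2a$. For $\xi_x$ independent of $w$, conditioning on $\xi_x$ and using (5) gives $\|w^T\xi_x\|_q\le aT$. So $N(w)$ is the maximum of at most $2p^2+1\le2^q$ variables, each of $L^q$ norm at most $\sqrt2a$. ∎

Given $\beta$ and a radius $\rho>0$, let $[R]$ denote $R$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=4\sqrt q\,T\rho$. A *step of radius $\rho$* is the following procedure.

1. Simulate $r$ histories with $x\sim\pi$ and parameter $\beta$. Let $\bar G$ be the average of $G=-\lambda[R]B(x)$.
2. If $\sqrt p\ge H$, put $\bar G'=0$. Otherwise simulate $r$ more histories. For each, draw $x\sim\pi'$ and a uniform sign vector $\sigma\in\{-1,1\}^p$, and use parameter $\beta+u$, where $u=\rho p^{-1/2}A^{-1/2}\sigma$. Let $\bar G'$ be the average of $G'=p[R]^2Au/(2\rho^2)$.
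3. Put $\beta^+=\beta-A^{-1}(\bar G+\bar G')$.

**Lemma 4.3.** *If $\rho$ is small and $N(e)\le\rho$, then $N(\beta^+-\theta)\le\rho/2$ with probability at least $1-2^{-q}$.*

*Proof.* When $\sqrt p\ge H$, omit all terms involving $G'$.

Khintchine's inequality $\|v^T\sigma\|_q\le\sqrt q|v|$ and (5) give $\|u^T\xi_x\|_2\le\sqrt2\rho$ and $\|u^T\xi_x\|_q\le\sqrt qT\rho$. By Lemma 3.2, in either batch and conditionally on $x$,
$$\|R\|_2\le3\rho,\qquad\|R\|_q\le\Lambda/2.\tag{7}$$
In particular, $\mathrm E[|R|^j;|R|>\Lambda]\le\Lambda^j2^{-q}$ for $j=1,2$.

Without clipping, $G$ would have mean $\lambda e$. Since $u$ is symmetric with covariance $\rho^2A^{-1}/p$, the unclipped $G'$ would have mean
$$\frac p{2\rho^2}A\sum_x\pi'_x\mathrm E\big[u\,(e+u)^T\Sigma_x(e+u)\big]+O(\rho^2)=\sum_x\pi'_x\Sigma_xe+O(\rho^2).$$
By (3) and (4), the bias $d=\mathrm EG+\mathrm EG'-Ae$ therefore satisfies
$$|d|\le\gamma\rho+(pH)^C2^{-q}\rho+O(\rho^2)\le2\gamma\rho.$$
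By (6), $N(A^{-1}d)\le\rho/4$.

Write $\beta^+-\theta=-A^{-1}d-w$, where $w$ is the centered part of $A^{-1}(\bar G+\bar G')$. Fix $v$ with $|v|_{A^{-1}}=1$, and put $F=v^TA^{-1}G$ and $F'=v^TA^{-1}G'$. Since $|A^{-1}v|\le\lambda^{-1/2}$, (2) and (7) give
$$\|F\|_2\le3\rho\sqrt\lambda,\qquad\|F\|_q\le\Lambda\sqrt{2p\lambda}.$$
Next, $F'=\sqrt p[R]^2Z/(2\rho)$, where $Z=v^TA^{-1/2}\sigma$ satisfies $\|Z\|_q\le\sqrt q$. Splitting at $|Z|=2\sqrt q$ gives
$$\mathrm EF'^2\le\frac p{4\rho^2}\big(36q\rho^2\Lambda^2+4q\Lambda^42^{-q}\big)\le10pq\Lambda^2,\qquad\|F'\|_q\le\frac{\sqrt{pq}\,\Lambda^2}{2\rho}.$$

Rosenthal's inequality (Pinelis (1994), Theorem 4.1) bounds the $L^q$ norm of the centered average of $r$ independent copies of a variable $F$ by
$$C\{\sqrt{q/r}\,\|F\|_2+qr^{1/q-1}\|F\|_q\}.$$
As $r^{1/q}\le2$, we obtain
$$\|v^Tw\|_q\le C\rho\left\{\sqrt{\frac{q\lambda}r}+\frac{q^{3/2}T\sqrt{p\lambda}}r+q^{3/2}T\sqrt{\frac pr}+\frac{q^{5/2}T^2\sqrt p}r\right\}.$$
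Here $T\sqrt\lambda=H\le\lambda$. The last two terms occur only when $\sqrt p<H$, and then $pT^2=\lambda$. The right side is thus at most $C\rho/\sqrt{C_1p}$, which is at most $\rho/(24\sqrt p)$ for large $C_1$. Lemma 4.2 gives $\|N(w)\|_q\le\rho/8$, so $\mathrm P[N(w)>\rho/4]\le2^{-q}$. ∎

### 4.2. Proof of Theorem 4.2

Choose $\eta=\eta(p,m,\kappa)$ so that Lemma 4.1 applies for $|e|\le\eta$ and Lemma 4.3 applies for $\rho\le6pH\eta$. Start with $\beta=0$. Round $j$ of the rule is as follows.

1. Simulate one $Q_0$-history from each $x\in D$. Let $\bar Y_x$ be the average of these scores over rounds $1,\dots,j$, and put $\tilde\beta_j=\sum_x\pi_xB(x)\{\bar Y_x-B_0(x)\}$. Project $\beta$ onto the ball of radius $\eta/2$ about $\tilde\beta_j$.
2. Compute $\hat e$ as in Lemma 4.1. If $\hat e=0$, end the round. Otherwise compute the $\hat\Sigma_x$ and $A$.
3. Starting from $\beta$, take $K$ successive steps with radii $4pH|\hat e|2^{-i}$, $0\le i<K$. Replace $\beta$ by the result if the result lies within $3|\hat e|$ of $\beta$.

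By Lemma 3.1 and the strong law, $\tilde\beta_j\to\theta$ almost surely. Hence, in all sufficiently late rounds, the projection does not increase the error and leaves $|e|\le\eta$. If $e=0$, then $\hat e=0$ and the round leaves $\beta$ unchanged.

Consider a round with $0<|e|\le\eta$ after the projection. Call it *successful* if (4) holds and every step achieves the conclusion of Lemma 4.3. By (4) and (6), the first radius lies between $N(e)$ and $6pH|e|$. The conditional probability of success is therefore at least $0.9-K2^{-q}\ge0.8$.

After a successful round the error is at most $6pH2^{-K}|e|\le2^{-K/2}|e|$, and the result passes the test in step 3. After any round the error is at most $|e|+3|\hat e|$.

Put $V_j=-(K/2)\log2$ on success and $V_j=\log(1+3|\hat e|/|e|)$ on failure. For rounds in which $0<|e|\le\eta$ does not hold, put $V_j=-K/4$. The $V_j$ have uniformly bounded conditional second moments. Their conditional means are at most $-K/4$, since
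$$-0.4K\log2+\log7\le-K/4\qquad(K\ge100).$$
Every sufficiently late round multiplies the error by at most $\exp V_j$. By the martingale strong law, the error $e_j$ after round $j$ satisfies $\limsup j^{-1}\log|e_j|\le-K/4$.

A round uses at most $p^2+K+2rK\le4rK$ histories. Reporting the result of the last completed round thus gives exponent at most $-1/(16r)$ per history. Finally, $r\le C\kappa^2q^5\Phi(p,m)$. ∎

## 5. An example

We now prove Theorem 4.1. In the example, the first-order contributions to the residual usually cancel. What remains is hidden by noise of a very uncertain order of magnitude. The other histories are long and noisy.

### 5.1. The chain

Let
$$\mathcal A=\{(a,b)\in\mathbb R\times\mathbb R^p:|a-3|+|b|\le1\}.$$
A state consists of a point $(a,b)\in\mathcal A$, a *label* in $[0,1]$, and a *record*, which is a finite list of real numbers. Put $B_0=a$ and $B=b$. The only score is the payment $a$ on death.

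Problems are indexed by $\theta$ and $\omega$, where $|\theta|\le1/4$ and $\omega\in[0,1]$. Call $z=a+\theta^Tb\in[2,4]$ the *level* of a state and $b$ its *slope*. Given $\theta$, these determine $(a,b)$.

Let $U$ have density proportional to $(1-|u|^2)^{(3p+1)/2}$ on the unit ball of $\mathbb R^p$. Its projection on any unit vector has density $\varphi_0(w)\propto(1-w^2)^{2p}$ on $[-1,1]$. Let $V$ have density proportional to $v^4(1-v)^4$ on $[0,1]$, and put
$$\ell=\max\{1,\lfloor\sqrt{m/(2p)}\rfloor\}.$$

An *excursion* from a state of level $z$ and slope $b$, with $\epsilon=|b|>0$, has three stages. All draws are independent.

1. Draw fair signs $\sigma_1,\sigma_2,\dots$, visiting at step $i$ a state of level $z$ and slope $\sigma_ib/2$. Stop when their sum first equals $-2$, or after $\ell^2$ steps if that comes first. Let $S$ be the final sum. Call the excursion *quiet* if $S=-2$, and *loud* otherwise.
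2. If it is loud, let $k=\lfloor m/2\rfloor$ and let $U_1,\dots,U_k$ be copies of $U$. If it is quiet, let $k=1$ and $U_1=\exp(-\ell V)U$. Draw $Z\sim\varphi_0$. Visit $k$ states, the first $k-1$ at level $z$ and the last at level $z'=z(1+\epsilon Z/16)$. The slope of the $j$th is its level times $\epsilon U_j/16$.
3. Move to $(a,b)=(2,0)$ or $(4,0)$, with probabilities chosen so that the mean of $a$ is $z'$.

We have $|z-3|\le|a-3|+\epsilon/4$ and $|z'-z|\le\epsilon/4$. The slopes have length $\epsilon/2$ in stage 1 and at most $\epsilon/4$ in stage 2. Every visited pair $(a',b')$ therefore satisfies $|a'-3|+|b'|\le|a-3|+\epsilon\le1$, so it lies in $\mathcal A$.

The states visited in stages 1 and 2 carry the label $\omega$. Their record lists the initial pair $(a,b)$ and the draws so far. Call the states that can arise in this way *internal*; from them the chain continues the recorded excursion. All other states, including those of stage 3, which have empty records, are *sources*. A source with $b\ne0$ begins an excursion, and a source with $b=0$ dies at once.

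This defines a Markov kernel with $\tau\le\ell^2+\lfloor m/2\rfloor+2\le m$. Before death the level is a martingale, and its last value is the score. Hence $\mu=\mu_\theta$ on all of $E$. The problem belongs to $\mathcal P(m,2)$ and has the other properties listed in Theorem 4.1.

Fix a source $x$ with $b\neq0$, and a parameter $\beta$. Let $y_0=x$, and let $y_1,\dots,y_n$ be the states of stages 1 and 2. Put $f=\nu_\beta/\mu$, $f_t=f(y_t)$ and $\bar f_t=(Q_\theta f)(y_{t-1})$. Multiplying the weights gives
$$Y=z\prod_{t=1}^n\frac{\bar f_t}{f_t},\qquad \frac{d\mathrm P_{x,Q_\beta}}{d\mathrm P_{x,Q_\theta}}=\frac zY.\tag{8}$$
Under $Q_\theta$, the signs and the $U_j$ have their analog laws, and $Z$ is independent of them with density $(1+\epsilon w/16)\varphi_0(w)$. None of these laws depends on $\theta$.

For $e\ne0$, write
$$\alpha=b^Te/z,\qquad\rho=\epsilon|e|/16,\qquad W_j=U_j^Te/|e|.$$
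Then $f_t$ is the larger of $1/\mu(y_t)$ and
$$1+\sigma_i\alpha/2\quad\text{(stage 1)},\qquad1+\rho W_j\quad\text{(stage 2)}.\tag{9}$$
Under $Q_\theta$, the $W_j$ have density $\varphi_0$ in a loud excursion. In a quiet one, $W_1$ has a density $\varphi_1$ that does not depend on $e$.

### 5.2. The information in one history

**Lemma 5.1.** *Let $\varphi$ be a symmetric $C^1$ density on $\mathbb R$, supported in $[-1,1]$, with $\psi=\varphi'/\varphi\in L^2(\varphi)$. Let $g_\rho$ be the density of $G=\sum_{j=1}^k\log(1+\rho W_j)$ when the $W_j$ are independent with density $(1+\rho w)\varphi(w)$. Then*
$$\limsup_{\rho\downarrow0}\rho^2\!\int\frac{(g_\rho')^2}{g_\rho}\le\mathrm E\Psi^2,\qquad\limsup_{\rho\downarrow0}\rho^2\!\int\frac{(\partial_\rho g_\rho)^2}{g_\rho}\le\mathrm E\Big(1+\Psi\sum_jW_j\Big)^2,\tag{10}$$
*where $\Psi=k^{-1}\sum_j\psi(W_j)$ and the expectations are taken with $W_j\sim\varphi$.*

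*Proof.* For $0<\rho<1$, the density $g_\rho$ is a convolution of compactly supported densities that are $C^1$ jointly in $\rho$ and their argument. Put
$$\mathcal D=\frac1{k\rho}\sum_j(1+\rho w_j)\partial_j,\qquad\delta=\frac1{k\rho}\sum_j\{2\rho+(1+\rho W_j)\psi(W_j)\}.$$
Since $\mathcal DG=1$, integration by parts under the tilted law gives, for smooth $F$ and $h$,
$$\mathrm E[hF'(G)]=-\mathrm E[F(G)(\mathcal Dh+h\delta)].$$
Taking $h=1$ shows that $(g_\rho'/g_\rho)(G)=\mathrm E[\delta\mid G]$.

Now take $h=\sum_jW_j/(1+\rho W_j)$. Then $\partial_\rho\mathrm EF(G)=\mathrm E[hF'(G)+hF(G)]$, so
$$(\partial_\rho g_\rho/g_\rho)(G)=\mathrm E[h-\mathcal Dh-h\delta\mid G].$$
As $\rho\downarrow0$, we have $\rho\delta\to\Psi$ in $L^2$. Also $\rho\mathcal Dh\to1$, $h\to\sum_jW_j$, and the tilt tends to 1, all uniformly. Jensen's inequality gives (10). ∎

We evaluate (10) for both kinds of excursion.

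For $\varphi_0$, we have $\psi(w)=-4pw/(1-w^2)$, and beta integrals give $\mathrm EW^4\le C/p^2$ and $\mathrm E\psi(W)^4\le Cp^2$. Both $W$ and $\psi(W)$ are centered. Hence $\|\sum_jW_j\|_4^2\le Ck/p$ and $\|\Psi\|_4^2\le Cp/k$. For a loud excursion, the two bounds in (10) are therefore at most
$$Cp/m\quad\text{and}\quad C.\tag{11}$$

The density $\varphi_1$ is a mixture of rescalings of $\varphi_0$ by factors in $[\exp(-\ell),1]$. It is $C^1$, and it has finite Fisher information for location by convexity. With $k=1$, the second bound in (10) is the Fisher information about $t$ in $\exp(t-\ell V)W$, where $W\sim\varphi_0$. This is at most the information in $t-\ell V$. For a quiet excursion, the first bound in (10) is thus finite, and the second is at most
$$C/\ell^2.\tag{12}$$

In the rest of this section, $C'$ denotes a finite constant depending only on $p$ and $m$, and $\nabla$ is the gradient in $\theta$.

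**Proposition 5.1.** *There is an open ball $\Theta$ about zero, depending only on $p,m$, with the following property. For every source and every $\beta\in\mathbb R^p$, the score $Y$ is a function, not involving $\theta$, of a random element $O$. The density $g(\theta,o)$ of $O$, with respect to a fixed $\sigma$-finite measure, is locally Lipschitz in $\theta\in\Theta\setminus\{\beta\}$. For almost every $\theta\in\Theta$,*
$$\int\frac{|\nabla g|^2}{g}\le\frac{\Gamma}{|\theta-\beta|^2}+C',\qquad\Gamma=C\Big(\frac{\ell p}m+\frac1\ell\Big).\tag{13}$$
*The same holds for an analog history, with right side $C'$.*

*Proof.* If $b=0$, then $Y=a$ and there is nothing to prove. Otherwise an analog score equals 4 with probability $(z-2)/2$ and equals 2 with the remaining probability. Its information is $\epsilon^2/\{1-(z-3)^2\}\le2$, because $1-|z-3|\ge3\epsilon/4$.

For the kernels $Q_\beta$, let $\Theta$ have radius $\eta_0/2$, where $\eta_0\le1/2$ is chosen below. We distinguish two cases, which do not depend on $\theta$.

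*Case 1: $\epsilon|\beta|\le\eta_0$.* Here $\rho\le3\eta_0/32$ and $|\alpha|\le8\rho$. There is no truncation in (9), and every $\bar f_t$ equals 1. Since $\mu_\beta(x)=z(1+\alpha)$, (8) gives
$$\log\frac{\mu_\beta(x)}Y=D_\sigma(\alpha)+G,\qquad D_\sigma(\alpha)=\log(1+\alpha)+\sum_i\log(1+\sigma_i\alpha/2).$$
Let $O$ consist of this quantity and the sign sequence $\sigma$.

Under $Q_\beta$, the sequence $\sigma$ has probability $\prod_i\{(1+\sigma_i\alpha/2)/2\}$. Given $\sigma$, the variable $G$ is as in Lemma 5.1. The density of $O$ is therefore a $C^1$ function of $(\alpha,\rho)$. Let $I_\alpha$ and $I_\rho$ be the Fisher informations for these two parameters. As $\sigma$ has finitely many values,
$$I_\alpha\le C'+\mathrm E\Big[D_\sigma'(\alpha)^2\int\frac{(g_\rho')^2}{g_\rho}\Big],\qquad I_\rho=\mathrm E\int\frac{(\partial_\rho g_\rho)^2}{g_\rho},$$
where the expectations are over $\sigma$.

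Now $D_\sigma'(0)=1+S/2$, which vanishes for quiet excursions. A fair walk avoids $-2$ for $j$ steps with probability at most $C/\sqrt j$. So, for fair signs, a loud excursion has probability at most $C/\ell$, and stage 1 has mean duration at most $C\ell$. Optional stopping then gives $\mathrm E(S+2)^2\le C\ell$. By (11) and (12), uniformly in $|\alpha|\le8\rho$,
$$\limsup_{\rho\downarrow0}\rho^2(I_\alpha+I_\rho)\le C\Big(\frac{\ell p}m+\frac1\ell+\frac1{\ell^2}\Big).$$
Choose $\eta_0$ so that twice this bound holds for all $\rho\le3\eta_0/32$.

We have $\nabla\alpha=-(1+\alpha)b/z$ and $|\nabla\rho|=\epsilon/16$. The left side of (13) is thus at most $2\epsilon^2(I_\alpha+I_\rho)$. Since $\epsilon/\rho=16/|e|$, (13) follows.

*Case 2: $\epsilon|\beta|>\eta_0$.* Now $\rho>\eta_0/32$ and $|e|>\eta_0/2$. We show that the information is at most $C'$, whether or not truncation occurs.

Let $J=(\sigma,U_1,\dots,U_{k-1})$, and define a function of $\theta$ and $J$ by
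$$M=z^{-1}\prod_{t<n}f_t\Big/\prod_{t\le n}\bar f_t.$$
Take $O=(J,O_1,O_2)$, where
$$O_1=M(1+\rho W_k),\qquad O_2=z(1+\epsilon Z/16)/M.$$
By (8) and (9), $1/Y=\max\{O_1,1/O_2\}$.

For fixed signs, $U_j$ and $Z$, each $f_t$ is at least $1/4$, and $\log f_t$ is $C\epsilon$-Lipschitz in $\theta$. In stage 1 this follows from $zf_t=\max\{1,z+\sigma_tb^Te/2\}$, and in stage 2 from $\rho W_j=\epsilon U_j^Te/16$. Each $\bar f_t$ is an average of $f_t$ under a law that does not depend on $\theta$, so $\log\bar f_t$ has the same Lipschitz bound. Hence $|\nabla\log M|\le C'\epsilon$.

Under $Q_\theta$, the law of $J$ does not depend on $\theta$. Given $J$, the variables $O_1,O_2$ are independent location–scale transforms of $W_k,Z$. Their (location, scale) pairs are $(M,M\rho)$ and $(z/M,\epsilon z/(16M))$. For both pairs,
$$\frac{|\nabla\,\text{location}|}{\text{scale}}+|\nabla\log\text{scale}|\le C'.$$
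By (8), passing to $Q_\beta$ multiplies the density of $O$ by $z/Y$. Since $Y$ is a function of $O$ alone, this adds only $b/z$ to the logarithmic gradient. Thus $g$ is locally Lipschitz, and
$$|\nabla\log g|\le C'\{1+|\psi(W_k)|+|\psi_0(Z)|\},$$
where $\psi$ and $\psi_0$ are the logarithmic derivatives of the analog densities of $W_k$ and $Z$.

Given $J$, the right side has second moment at most $C'$ under $Q_\theta$. The same is true under $Q_\beta$, because the conditional likelihood ratio satisfies
$$\frac{f_n}{\bar f_n}\le\frac{1+\rho}{\max\{1,\rho\,\mathrm EW_k^+\}}\le C'.$$
This proves (13). For the fixed dominating measure, take the disjoint union of those used in the separate cases. ∎

### 5.3. Proof of Theorem 4.1

Draw $\theta$ from a smooth density with compact support in $\Theta$ and finite Fisher information. Independently, draw $\omega$ uniformly from $[0,1]$.

Suppose first that every history is answered as though its starting state were a source. The answers do not involve $\omega$, so with probability 1 none of the countably many chosen states has label $\omega$. Each is then in fact a source. The actual experiment therefore has the same law as this one.

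Give the rule the elements $O_1,O_2,\dots$ supplied by Proposition 5.1 for its successive histories; from them it can recover its scores. Regard its random seed as part of the data. Let $\mathcal S_n$ be the logarithmic gradient in $\theta$ of the joint density of $\theta$ and the first $n$ observations, and put $\mathcal J_n=\mathrm E|\mathcal S_n|^2$. Then $\mathcal J_0<\infty$.

Suppose $\mathcal J_n<\infty$, and let $\tilde\beta$ be any function of these data. We claim that
$$\mathrm E|\theta-\tilde\beta|^{-2}\le\mathcal J_n/(p-2)^2.\tag{14}$$
The joint density has compact support in $\theta$ and is locally Lipschitz away from finitely many points. It is thus absolutely continuous on almost every coordinate line, and its gradient is integrable. For $t>0$, put
$$h=(|\theta-\tilde\beta|^2+t)^{-1},\qquad F=h(\theta-\tilde\beta),$$
so that $F$ is the vector $\theta-\tilde\beta$ multiplied by the scalar $h$. Then $\operatorname{div}F\ge(p-2)h$ and $|F|^2\le h$. Integration by parts gives
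$$(p-2)\mathrm Eh\le\mathrm E\operatorname{div}F=-\mathrm E[F^T\mathcal S_n]\le(\mathcal J_n\,\mathrm Eh)^{1/2}.$$
Letting $t\downarrow0$ proves (14), which is Hardy's inequality for the posterior density.

By (13), $\int|\nabla g|$ is locally bounded away from $\theta=\beta$. Since $\int g=1$, Fubini's theorem gives $\int\nabla g=0$ for almost every $\theta$. Hence $\mathcal S_{n+1}-\mathcal S_n$ has mean zero given $\theta$ and the first $n$ observations. The parameter used for history $n+1$ is a function of those observations, so (13) and (14) yield
$$\mathcal J_{n+1}\le\Big(1+\frac\Gamma{(p-2)^2}\Big)\mathcal J_n+C'.$$
It follows that $\mathcal J_n\le C'\exp\{n\Gamma/(p-2)^2\}$.

Apply (14) to $\hat\beta_n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|\hat\beta_n-\theta|^{-2}\le n^2\mathcal J_n$ for all large $n$. In this model $\|\hat\mu_n-\mu\|=|\hat\beta_n-\theta|$, so
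$$\liminf_{n\to\infty}\frac1n\log\|\hat\mu_n-\mu\|\ge-\frac\Gamma{2(p-2)^2}.$$
Our choice of $\ell$ gives $\Gamma\le C\max\{\sqrt{p/m},\,p/m\}$. Since $p-2\ge p/3$, the right side is at least $-C/\Phi(p,m)$. ∎

### 5.4. Comparison with least squares

Modify the example by omitting stage 1 and making every excursion loud. Take as the design $p$ sources with $a=3$ whose slopes are the coordinate vectors. For small $|e|$, (8) and the symmetry of $\varphi_0$ give, at each design point,
$$\operatorname{var}Y=z^2\Big\{\Big(\mathrm E\frac1{1+\rho W}\Big)^k-1\Big\}\ge z^2k\rho^2\,\mathrm EW^2\ge\frac{cm}p|e|^2,$$
where $W\sim\varphi_0$ and $\mathrm EW^2=1/(4p+3)$.

A least squares step with $r$ replications therefore produces an error $e^+$ with $\mathrm E|e^+|^2\ge cm|e|^2/r$. It needs at least $cpm$ histories to reduce the mean squared error. On the same problem, the rule of Theorem 4.2 asymptotically gains a digit every $Cp^{3/2}m^{1/2}\log^5(pm)$ histories.

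## 6. Concluding remarks

For rules that work within the model and see only total scores, the exponential convergence proved by Baggerly *et al.* (2000) cannot in general be improved to superexponential convergence. The dependence on the lifetime can be improved over least squares: for fixed $p\ge3$ and $\kappa$, the optimal cost per digit grows like $\sqrt m$, apart from logarithms.

Both theorems concern the asymptotic exponent per history. They do not count arithmetic, and Theorem 4.2 does not bound the time before its rate sets in. Its rounds are long, and we make no claim about its practical performance. The factor $\kappa^2\log^5(\kappa pm)$ between the bounds, and the cases $p=1,2$, remain open.

The lower bound is a worst-case statement. The hidden label serves only to prevent a rule from starting inside an excursion, where a score can reveal a value of $\mu$ exactly. It is unnecessary when histories must start in a prescribed set of sources. Theorem 4.1 does not cover free choice of starting states in a countable state space, trial functions outside the truncated model, or rules that inspect individual transitions.

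## References

BAGGERLY, K., COX, D. AND PICARD, R. (2000). Exponential convergence of adaptive importance sampling for Markov chains. *J. Appl. Prob.* **37**, 342–358.

BOOTH, T. E. (1985). Exponential convergence for Monte Carlo particle transport? *Trans. Amer. Nucl. Soc.* **50**, 267–268.

DING, J., PERES, Y., RANADE, G. AND ZHAI, A. (2019). When multiplicative noise stymies control. *Ann. Appl. Prob.* **29**, 1963–1992. arXiv:1612.03239.

GILL, R. D. AND LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

KIEFER, J. AND WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–366.

KOLLMAN, C., BAGGERLY, K., COX, D. AND PICARD, R. (1999). Adaptive importance sampling on discrete Markov chains. *Ann. Appl. Prob.* **9**, 391–412.

KONG, R. AND SPANIER, J. (2011). Geometric convergence of adaptive Monte Carlo algorithms for radiative transport problems based on importance sampling methods. *Nucl. Sci. Eng.* **168**, 197–225.

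MEESTER, L. E. (2018). Exponential convergence of adaptive importance sampling estimators for Markov chain expectations. arXiv:1806.03029.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Prob.* **22**, 1679–1706.

RUBINSTEIN, R. Y. (1981). *Simulation and the Monte Carlo Method*. Wiley, New York.

SHAMIR, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. In *Proc. 26th Conference on Learning Theory*. arXiv:1209.2388.
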